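# A short proof of the sharp calibration law for thermal Gaussian energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr found the limiting relative minimax risk for estimating a degree-$n$ energy of a thermal Gaussian source from $N$ attenuated copies and $M$ single-photon calibration trials. His model has a fixed positive occupation floor and a fixed transmissivity interval inside $(0,1)$, and the risk is maximized over dimensions and homogeneous polynomials. We give a short, self-contained proof of his principal theorem, including the exact limit at sample sizes of order $n^2$, the failure of smaller budgets and the consistency criterion. The upper bound applies one count of overlapping subsets twice, to source copies and to calibration waiting times. The lower bound telescopes a two-point inequality along a finite chain of parameters, and covers biased decisions and collective measurements.

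**Keywords.** Thermal Gaussian states; loss calibration; minimax risk; U-statistics; constrained risk inequality.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

A channel of transmissivity $\eta$ multiplies a degree-$n$ energy by $\eta^n$. To recover the energy of the source, one must therefore estimate two quantities: the output energy and the factor $\eta^{-n}$.

Schubr [10, Theorem 2.1] determined their joint cost for thermal sources with occupation covariance $A\succeq aI$ and $\eta\in[l,h]$, where $a>0$ and $0<l<h<1$ are fixed. Suppose there are $N$ source copies and $M$ calibration photons, with $n\to\infty$, $n^2/N\to\kappa_s$ and $n^2/M\to\kappa_c$. Then the relative minimax risk for the worst polynomial has limit

$$1-\exp\left\{-\left(1+\frac1{la}\right)\kappa_s-\frac{1-l}{l}\kappa_c\right\}.$$

We reprove this theorem in full from two elementary observations.

The first gives the upper bound. Estimate a degree-$n$ quantity by averaging over all $n$-subsets of $m$ independent samples. If each sample shared by two subsets inflates their mixed moment by at most $1+g$, the relative second moment of the average is at most $e^{gn^2/m}$. For the $N$ source copies, a fourth-moment identity gives $g=1+1/(la)$. The calibration record supplies about $lM$ or more waiting times of mean $1/\eta$, and for these $g=1-l$. This accounts for both terms of the exponent.

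The second gives the lower bound. By $2\xi\zeta\le\xi^2+\zeta^2$, the mean of a decision at one parameter is controlled by its second moment at a neighbouring parameter. When the resulting risk inequalities are added along a chain, the second moments cancel. One chain handles vanishing, finite and infinite values of $\kappa_s$ and $\kappa_c$.

**Relation to previous work.** The model and theorem are due to Schubr [10], whose proof is the only earlier one we know. We keep his plan of shrinking a product of two estimates, and his use of a scalar monomial near $A=a$, $\eta=l$ for the lower bound. The three technical parts of his proof are replaced.

- It imports a dimension-free variance bound and a source-only lower bound from [11], which we know through the account in [10]. We use neither. Lemma 3.2 bounds the second moment of a different observable directly.
- It analyses a reciprocal-binomial statistic by a logarithmic expansion, moment generating functions and two tail regions. We use the first two moments of a geometric variable and Chebyshev's inequality.
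- Its lower bound needs truncated beta priors, concentration of six tilted posteriors and trigamma asymptotics, followed by separate arguments for divergence and consistency. We use Lemma 4.1 and the second moments of two explicit likelihood ratios.

Our tools have classical sources. Subset averages, and the calculation of their variance by overlaps, come from Hoeffding [7]; Guţă and Butucea [3] developed the quantum version. The use of waiting times is Haldane's inverse sampling [4]. A single step of Lemma 4.1 is the change of measure behind the Hammersley–Chapman–Robbins bound [5, 2] and the constrained risk inequality of Brown and Low [1]. Adding the steps is a discrete relative of the differential-inequality method of Hodges and Lehmann [6]. See also [12] for chi-square bounds that compare a prior with its translate.

Section 2 states the theorem and the two bounds that imply it. Sections 3 and 4 prove them. The secondary results of [10], such as those on heterodyne detection and interval information, are not treated here.

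## 2 Experiment and principal results

For a $d\times d$ matrix $A\succ0$, let $Z\sim\mathrm{CN}(0,A)$, so that $\mathbb EZZ^*=A$. The thermal state is the mixture of coherent states $\rho_A=\mathbb E|Z\rangle\langle Z|$. The annihilators satisfy $[b_i,b_j^\dagger]=\delta_{ij}$ and $b_i|z\rangle=z_i|z\rangle$. Hence normally ordered moments in $\rho_A$ are the corresponding moments of $Z$. These are given by the Gaussian moment formula [9],

$$\mathbb E\prod_{p=1}^nZ_{i_p}\overline{Z_{j_p}}=\sum_{\pi\in\mathfrak S_n}\prod_{p=1}^nA_{i_pj_{\pi(p)}}.\tag{1}$$

A nonzero homogeneous holomorphic polynomial of degree $n$ has the form $f(z)=c^*z^{\otimes n}$, with $c$ a symmetric tensor. By (1), its energy is

$$F_f(A)=\mathbb E|f(Z)|^2=\operatorname{Tr}(HA^{\otimes n})>0,\qquad H=n!\,cc^*.\tag{2}$$

The matrix $H$ is positive semidefinite and invariant under permutations of the tensor factors. Also $F_f(\eta A)=\eta^nF_f(A)$.

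Throughout, $a>0$ and $0<l<h<1$ are fixed. One receives $\rho_{\eta A}^{\otimes N}$ and an independent count $L\sim\operatorname{Bin}(M,\eta)$. Only $A$ and $\eta$ are unknown. A procedure consists of a joint POVM $\mathsf M$ on the copies, which may depend on $L$, and a real decision $Y$. The minimax risk is

$$R_{N,M,n}=\sup_{d\ge1}\ \sup_{f}\ \inf_{\mathsf M,Y}\ \sup_{\substack{A\succeq aI_d\\ \eta\in[l,h]}}\mathbb E_{A,\eta}\left(\frac Y{F_f(A)}-1\right)^2,\tag{3}$$

where $f$ ranges over the polynomials just described. The decision $Y=0$ shows that $R_{N,M,n}\le1$. Write

$$\gamma_l=1+\frac1{la},\qquad d_l=\frac{1-l}l,\qquad x=\gamma_l\frac{n^2}N,\qquad y=d_l\frac{n^2}M.$$

**Theorem 2.1** (Schubr's calibration law)**.** *Consider any sequence of positive integer triples $(N,M,n)$ with $n\to\infty$.*

1. *If $n^2/N\to\kappa_s\in[0,\infty)$ and $n^2/M\to\kappa_c\in[0,\infty)$, then $R_{N,M,n}\to1-e^{-\gamma_l\kappa_s-d_l\kappa_c}$.*
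2. *If one of $n^2/N$ and $n^2/M$ tends to infinity, then $R_{N,M,n}\to1$.*
3. *The risk $R_{N,M,n}$ tends to zero if and only if both $n^2/N$ and $n^2/M$ tend to zero.*

We deduce this from the following pair of bounds.

**Proposition 2.2** (Upper bound)**.** *For positive integers $n,N,M,m$ with $n\le\min(N,m)$,*

$$R_{N,M,n}\le1-\exp\left\{-x-(1-l)\frac{n^2}m\right\}+\sup_{\eta\in[l,h]}\Pr\nolimits_\eta(L<m).\tag{4}$$

**Proposition 2.3** (Lower bound)**.** *For each integer $k\ge1$ there are constants $C$ and $n_0$, depending only on $k,a,l,h$, such that for all $n\ge n_0$ and all $N,M\ge1$,*

$$R_{N,M,n}\ge1-e^{-\min(x+y,\,k)}-\frac4k-\frac Cn.\tag{5}$$

## 3 An attaining estimator from two subset averages

Both factors of the estimator are controlled by the same count.

**Lemma 3.1** (Overlaps)**.** *Let $1\le n\le m$ and $g\ge0$. If $S,S'$ are independent uniform $n$-subsets of $[m]=\{1,\dots,m\}$, then*

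$$\mathbb E(1+g)^{|S\cap S'|}\le e^{gn^2/m}.$$

*Proof.* A fixed $j$-set lies in $S'$ with probability $\prod_{i=0}^{j-1}\frac{n-i}{m-i}\le(n/m)^j$. Conditionally on $S$, the expectation is therefore

$$\sum_{J\subseteq S}g^{|J|}\Pr(J\subseteq S')\le(1+gn/m)^n\le e^{gn^2/m}.\qquad\square$$

### 3.1 The average over source copies

**Lemma 3.2** (Output energy)**.** *Let $N\ge n$. For every $d$ and $f$ there is a measurement on $N$ copies whose real outcome $T$ satisfies, in every state $\rho_B^{\otimes N}$ with $B\succeq laI$,*

$$\mathbb ET=F_f(B),\qquad\mathbb ET^2\le e^xF_f(B)^2.$$

*Proof.* Write $F=F_f(B)$, and let $\langle\cdot\rangle$ denote expectation in $\rho_B^{\otimes N}$. For a $d\times d$ matrix $X$, let $Q_r(X)=\sum_{i,j}X_{ij}b_i^\dagger b_j$ act on copy $r$. The commutation relation gives

$$Q_r(X)Q_r(X')=\sum_{i,j,p,q}X_{ij}X'_{pq}\,b_i^\dagger b_p^\dagger b_jb_q+Q_r(XX').$$

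The second and fourth moments in (1) then yield

$$\begin{aligned}\langle Q_r(X)\rangle&=\operatorname{Tr}(XB),\\ \langle Q_r(X)Q_r(X')\rangle&=\operatorname{Tr}(XB)\operatorname{Tr}(X'B)+\operatorname{Tr}[X(I+B)X'B].\end{aligned}\tag{6}$$

For an $n$-subset $S\subseteq[N]$, label the $n$ tensor factors by the elements of $S$. Define a linear map $Q_S$ by $Q_S(\bigotimes_{r\in S}X_r)=\prod_{r\in S}Q_r(X_r)$, and set

$$\widehat T=\binom Nn^{-1}\sum_{|S|=n}Q_S(H).$$

This operator does not depend on $B$. It preserves total photon number, and $Q_S(X)^\dagger=Q_S(X^*)$, so it is a direct sum of finite Hermitian matrices. Let $T$ be the outcome of its spectral measurement. The norms of the blocks grow polynomially in the photon number, which has finite moments of all orders. Thus $\mathbb ET=\langle\widehat T\rangle$ and $\mathbb ET^2=\langle\widehat T^2\rangle$. Independence of the copies and (6) give $\langle Q_S(H)\rangle=\operatorname{Tr}(HB^{\otimes n})=F$, which proves the first assertion.

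For the second, fix $S,S'$ and first take product tensors $X=\bigotimes_{r\in S}X_r$ and $X'=\bigotimes_{r\in S'}X'_r$. Apply (6) to each copy and expand, letting $J$ be the set of shared copies at which the last term of (6) is chosen. This gives

$$\langle Q_S(X)Q_{S'}(X')\rangle=\sum_{J\subseteq S\cap S'}\operatorname{Tr}\left[X_J(I+B)^{\otimes|J|}X'_JB^{\otimes|J|}\right],\tag{7}$$

where $X_J$ and $X'_J$ are obtained by applying the functional $\operatorname{Tr}(\,\cdot\,B)$ to every factor outside $J$. Both sides are bilinear, so (7) also holds for $X=X'=H$.

By permutation invariance, $H_J$ depends only on $j=|J|$; call it $H_j$. It is obtained from $H$ by multiplying on both sides by $B^{1/2}$ in $n-j$ factors and tracing those factors out. Hence $H_j\succeq0$, and the matrix

$$P=(B^{1/2})^{\otimes j}H_j(B^{1/2})^{\otimes j}\succeq0$$

has trace $\operatorname{Tr}(HB^{\otimes n})=F$. Since $B\succeq laI$, diagonalizing $B$ shows that $(I+B)^{\otimes j}\preceq\gamma_l^jB^{\otimes j}$. Taking the trace against $H_jB^{\otimes j}H_j\succeq0$, we obtain

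$$\operatorname{Tr}\left[H_j(I+B)^{\otimes j}H_jB^{\otimes j}\right]\le\gamma_l^j\operatorname{Tr}(P^2)\le\gamma_l^j(\operatorname{Tr}P)^2=\gamma_l^jF^2.$$

Summing over $J$ in (7) gives $\langle Q_S(H)Q_{S'}(H)\rangle\le(1+\gamma_l)^{|S\cap S'|}F^2$. Now average over $S,S'$ and apply Lemma 3.1. □

### 3.2 The average over calibration waiting times

*Proof of Proposition 2.2.* Given $L$, place $L$ successes uniformly at random among $M$ positions. This step does not require $\eta$, and it produces $M$ independent Bernoulli$(\eta)$ trials. For the analysis only, continue the trials indefinitely.

Let $G_i$ be the number of trials after success $i-1$, up to and including success $i$. The $G_i$ are independent geometric variables with

$$\mathbb E(\eta G_i)=1,\qquad\mathbb E(\eta G_i)^2=2-\eta\le1+(1-l).$$

Define

$$V=\binom mn^{-1}\sum_{\substack{S\subseteq[m]\\|S|=n}}G_S,\qquad G_S=\prod_{i\in S}G_i.$$

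Then $\eta^n\mathbb EG_S=1$ and $\eta^{2n}\mathbb EG_SG_{S'}=(2-\eta)^{|S\cap S'|}$. By Lemma 3.1,

$$\mathbb E(\eta^nV)=1,\qquad\mathbb E(\eta^nV)^2\le e^{(1-l)n^2/m}.\tag{8}$$

Take $T$ from Lemma 3.2, which applies because $\eta A\succeq laI$. Put $v=x+(1-l)n^2/m$. Since $T$ and $V$ are independent, the variable

$$W=\frac{TV}{F_f(A)}=\frac T{F_f(\eta A)}\cdot\eta^nV$$

has $\mathbb EW=1$ and $\mathbb EW^2\le e^v$.

When $L\ge m$, the first $M$ trials determine $V$. We may therefore use the decision

$$Y=e^{-v}\,TV\,\mathbf 1\{L\ge m\}.\tag{9}$$

On $\{L<m\}$ its loss is exactly one. Consequently

$$\mathbb E\left(\frac Y{F_f(A)}-1\right)^2\le\mathbb E(e^{-v}W-1)^2+\Pr\nolimits_\eta(L<m)\le1-e^{-v}+\Pr\nolimits_\eta(L<m).$$

The right side does not involve $d$, $f$ or $A$, so (4) follows. □

**Remark 3.3.** The auxiliary randomness in (9) can be included in the POVM. It can also be removed, since replacing $V$ by $\mathbb E(V\mid L)$ does not increase the risk, by Jensen's inequality.

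## 4 A feasible chain gives the matching lower bound

### 4.1 A telescoping inequality

**Lemma 4.1** (Chain bound)**.** *Let $k\ge1$, let $p_0,\dots,p_k$ be strictly positive probability mass functions on a countable set, and let $\theta_0,\dots,\theta_k>0$. Suppose that*

$$\left(\frac{\theta_{j-1}}{\theta_j}\right)^2\sum_\omega\frac{p_j(\omega)^2}{p_{j-1}(\omega)}\le\beta\qquad(1\le j\le k).$$

*Then every real decision $Y$ based on $\omega$, randomized or not, satisfies*

$$\max_{0\le j\le k}\mathbb E_j\left(\frac Y{\theta_j}-1\right)^2\ge1-\beta-\frac4k.$$

*Proof.* Call the maximum $R$. We may assume $R\le1$, and then $q_j=\mathbb E_j(Y/\theta_j)^2\le4$ by the triangle inequality. A change of measure and $2\xi\zeta\le\xi^2+\zeta^2$ give

$$2\,\mathbb E_j\frac Y{\theta_j}=2\,\mathbb E_{j-1}\left[\frac Y{\theta_{j-1}}\cdot\frac{\theta_{j-1}\,p_j}{\theta_j\,p_{j-1}}\right]\le q_{j-1}+\beta.$$

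Expanding the loss at $j$, we get $R\ge1-\beta+q_j-q_{j-1}$. The average of these inequalities over $j=1,\dots,k$ is $R\ge1-\beta+(q_k-q_0)/k$, and $q_k-q_0\ge-4$. □

### 4.2 The scalar chain

*Proof of Proposition 2.3.* Take $d=1$ and $f(z)=z^n$. A source occupation $t$ has target $n!\,t^n$ and output occupation $s=\eta t$. The output state is diagonal in the number basis:

$$\rho_s=\sum_{i\ge0}g_s(i)\,|i\rangle\langle i|,\qquad g_s(i)=\frac{s^i}{(1+s)^{i+1}}.$$

Given $L$, a POVM $\mathsf M_L$ therefore has outcome law

$$\sum_{K\in\mathbb Z_{\ge0}^N}g_s^{\otimes N}(K)\,\langle K|\mathsf M_L(\cdot)|K\rangle.$$

The kernel $\langle K|\mathsf M_L(\cdot)|K\rangle$ is free of the parameters. So every procedure is a randomized decision based on the classical pair $(K,L)$, whose law is $g_s^{\otimes N}\otimes\operatorname{Bin}(M,\eta)$. This is the usual reduction for commuting states, also used in [10]; compare [8, Remark 1].

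For one photon count and one calibration trial, direct summation gives

$$\sum_{i\ge0}\frac{g_{s'}(i)^2}{g_s(i)}=\left(1-\frac{(s'-s)^2}{s(1+s)}\right)^{-1},\qquad\frac{\eta'^2}\eta+\frac{(1-\eta')^2}{1-\eta}=1+\frac{(\eta'-\eta)^2}{\eta(1-\eta)}.\tag{10}$$

The first sum is a geometric series, convergent when $(s'-s)^2<s(1+s)$. Such sums multiply over independent observations.

Put $u=\min(x,k)$ and $w=\min(y,k)$. For $0\le j\le k$, choose

$$t_j=a\,e^{j(u+w)/n},\qquad\eta_j=l\,e^{(k-j)w/n},\qquad s_j=\eta_jt_j=la\,e^{(kw+ju)/n}.$$

We have $t_j\ge a$ and $l\le\eta_j\le le^{k^2/n}$, so the chain lies in the model for large $n$. Let $p_j$ be the law of $(K,L)$ at its $j$th point. The targets $\theta_j=n!\,t_j^n$ satisfy $\theta_j/\theta_{j-1}=e^{u+w}$.

In what follows, implied constants depend only on $k,a,l,h$. Since $0<u,w\le k$, we have $s_j=la+O(1/n)$ and $\eta_j=l+O(1/n)$. For the step from $j-1$ to $j$, the two fractions on the right sides of (10) are thus

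$$\alpha_j=(e^{u/n}-1)^2\frac{s_{j-1}}{1+s_{j-1}}=\frac{u^2}{\gamma_ln^2}\bigl(1+O(1/n)\bigr),$$

$$\alpha'_j=(1-e^{-w/n})^2\frac{\eta_{j-1}}{1-\eta_{j-1}}=\frac{w^2}{d_ln^2}\bigl(1+O(1/n)\bigr).$$

Both are $O(n^{-2})$. Using $u\le x$ and $w\le y$, we find for large $n$ that

$$\begin{aligned}\log\sum\frac{p_j^2}{p_{j-1}}&=-N\log(1-\alpha_j)+M\log(1+\alpha'_j)\\&=\left(\frac{u^2}x+\frac{w^2}y\right)\bigl(1+O(1/n)\bigr)\le u+w+O(1/n).\end{aligned}$$

Since $(\theta_{j-1}/\theta_j)^2=e^{-2(u+w)}$, Lemma 4.1 applies with $\beta=e^{-(u+w)}+O(1/n)$. Finally $u+w\ge\min(x+y,k)$, which gives (5). □

### 4.3 The critical limit, diverging budgets and consistency

*Proof of Theorem 2.1.* In (5), let $n\to\infty$ and then $k\to\infty$. Along every sequence with $n\to\infty$, this gives

$$\liminf R_{N,M,n}\ge1-e^{-\liminf(x+y)},\tag{11}$$

with $e^{-\infty}=0$. This is the lower half of assertion 1. Since $R_{N,M,n}\le1$, it also proves assertion 2.

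For the upper half of assertion 1, take $m=\lceil lM-M^{2/3}\rceil$. The hypotheses imply $N/n\to\infty$ and $M/n\to\infty$. Hence $n\le\min(N,m)$ eventually, and $(1-l)n^2/m\to d_l\kappa_c$. For every $\eta\in[l,h]$, Chebyshev's inequality gives

$$\Pr\nolimits_\eta(L<m)\le\Pr\nolimits_\eta\left(|L-M\eta|>M^{2/3}\right)\le\tfrac14M^{-1/3}\to0.$$

So (4) yields $\limsup R_{N,M,n}\le1-e^{-\gamma_l\kappa_s-d_l\kappa_c}$.

Sufficiency in assertion 3 is the case $\kappa_s=\kappa_c=0$ of assertion 1. Conversely, if $x+y$ does not tend to zero, it is bounded away from zero along a subsequence. By (11), the risk has a positive lower limit along that subsequence. □
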